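# The Query Complexity of Learning Bayesian Networks with Low Rank Conditional Probability Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many conditional probability queries are needed to recover the directed structure of a binary Bayesian network with low rank tables. For $n$ nodes and Markov blankets of size at most $k$, Barik and Honorio gave an algorithm for rank 2 with $O(nk^3\log^4 n)$ queries. Under a margin condition of the kind their analysis requires, we prove that the optimal number for algorithms with polynomial sample complexity is

$$\Theta\Big(nk+\frac{n\sqrt k\,\log n}{\log k}\Big)$$

at every fixed rank. The lower bound allows randomization, adaptivity and arbitrary conditioning sets, and it holds for faithful networks. The matching algorithm runs in polynomial time. The coefficient of $n\log n$ grows more slowly than $\sqrt k$, although the network can have order $nk$ edges.

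## 1 Introduction

**Motivation.** Suppose that we can fix the values of some variables in a Bayesian network and sample another variable conditionally on them. Preparing a new assignment often costs much more than drawing another sample under an old one. It is then natural to minimize the number of assignments, or *queries*, while keeping the number of samples polynomial. Barik and Honorio (2019) introduced this problem for networks with low rank conditional probability tables (CPTs). We ask how far their query bound can be reduced.

**Related work.** The algorithm of Barik and Honorio repeatedly removes terminal nodes. It recognizes these nodes and their parents by sparse Fourier recovery (Stobbe and Krause, 2012), and it comes with no lower bound.

Better routines are known for a single function. Erginbas et al. (2026) learn a polynomial of degree $d$ with $s$ terms from $O(sd\log(n/d))$ evaluations. Binary search finds a relevant variable with $O(\log n)$ evaluations (Blum et al., 1995). For linear functions, coin weighing finds $k$ relevant variables with $O(k\log n/\log k)$ evaluations. That line of work includes Erdős and Rényi (1963) and is surveyed by Kim (2012). Even with a known topological order, applying it separately to each node gives only $O(nk\log n/\log k)$ queries.

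Lower bounds for structure learning are known for observational samples (Ghoshal and Honorio, 2017), independence tests (Korhonen et al., 2024; Franquesa Monés et al., 2026) and covariance queries (Lugosi et al., 2021). They do not cover our setting, where one answer can have many accurate digits and can depend on the whole network.

**Contribution.** Throughout, let

$$q^*(n,k)=nk+\frac{n\sqrt k\,\log n}{\log k}.$$

We prove that order $q^*$ queries are necessary and sufficient. The proof has three main parts.

1. **Dense networks.** When edge weights have well separated scales, $q$ answers depend detectably on only $O(q)$ edges. This gives the lower bound $\Omega(nk)$.
2. **Sparse networks.** When edge weights are small and equal, an answer carries only $O(\log k)$ bits at polynomial precision. This gives the second term.
3. **A matching algorithm.** Any two parents of a node lie in each other's Markov blanket. Large parent sets must therefore, on average, consist mostly of nodes already seen together. Exploiting this saves a factor $\sqrt k$ in the coefficient of $n\log n$.

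The rank $r$ affects only the constants, although the tables can have order $nk^{r-1}$ coefficients.

*Table 1: Queries for exact recovery of the directed structure.*

| Result | Rank | Markov blankets | Queries |
|---|---|---|---|
| Barik and Honorio (2019) | 2 | unknown | $O(nk^3\log^4 n)$ |
| Barik and Honorio (2019) | 2 | computed beforehand | $O(nk^3\log^4 k)$ |
| Theorem 1 | any fixed $r\ge2$ | unknown | $\Omega(q^*)$ |
| Theorem 1 | any fixed $r\ge2$ | given | $\Omega(nk)$ |
| Theorem 2 | any fixed $r\ge2$ | unknown | $O(q^*)$ |

## 2 Preliminaries

Let $G$ be a directed acyclic graph on $V=\{1,\dots,n\}$, with parent sets $\pi(v)$. A node is *terminal* if it has no children. Its *Markov blanket* consists of its parents, its children and the other parents of its children. Variables take values in $\{-1,1\}$, and a Bayesian network on $G$ has distribution

$$P(x)=\prod_v\frac{1+x_v\mu_v(x_{\pi(v)})}{2}.$$

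It is *faithful* if all its conditional independences follow from d-separation in $G$.

For a real function $f$ on the cube, write $f(x)=\sum_B\hat f(B)\prod_{j\in B}x_j$. Let $f^{=r}$ and $f^{>r}$ be its parts of degree exactly $r$ and greater than $r$. Norms refer to the uniform measure, and logarithms have base 2.

**Definition 1 (Rank).** The CPT of $v$ has rank at most $r$ if $\mu_v$ has degree at most $r-1$.

This is equivalent to rank $r$ representability in Barik and Honorio (2019). We fix $r\ge2$ and let all constants depend on it.

**Definition 2 (Peeling).** Put $V_0=V$, and obtain $V_{l+1}$ by deleting the terminal nodes of $G[V_l]$. For $v\in V_l$, let

$$f_{v,l}(x)=\mathbb E[X_v\mid X_{V_l\setminus v}=x].$$

The marginal on $V_l$ is the network on $G[V_l]$ with the original tables. In particular, $f_{v,l}=\mu_v$ when $v$ is terminal in $G[V_l]$.

We use two published facts.

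**Fact 1** (hypercontractivity; see Kane, 2014, Lemma 5 and Corollary 7 of the arXiv version). If $h$ has degree at most $r$, then $\|h\|_4\le3^{r/2}\|h\|_2$ and

$$\Pr\big(|h|\ge\|h\|_2/2\big)\ge p:=9^{-r}/2.$$

**Fact 2** (Kane, 2014). Let $h$ have degree at most $r$ on $\{-1,1\}^s$, where $s>1$. At a uniform point, the expected number of coordinates whose flip changes membership in $\{h>0\}$ is at most $\sqrt s\,(\log s)^{O(r\log r)}2^{O(r^2\log r)}$. In particular, it is $O(s^{2/3})$ for all $s\ge1$.

## 3 Method and Theoretical Analysis

We work under the following assumptions.

**Assumption 1 (Black-box).** A query specifies a node $v$, a set $A\subseteq V\setminus v$ and an assignment $x_A$. It returns a requested number of independent samples of $X_v$ given $X_A=x_A$.

**Assumption 2 (Low rank CPTs).** The distribution is strictly positive, every CPT has rank at most $r$, and every Markov blanket has at most $k$ nodes.

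**Assumption 3 (Margin $\epsilon$).**

- (a) Every parent of $v$ belongs to a set $B$ with $|\hat\mu_v(B)|\ge\epsilon$.
- (b) Whenever $v$ is non-terminal in $G[V_l]$,
$$\|f_{v,l}^{=r}\|_2\ge\max\{\epsilon,\|f_{v,l}^{>r}\|_2\}.$$

For $r=2$, Assumption 3 is a population version of the conditions used by Barik and Honorio. Their Assumption 4, needed in each peeling round, gives every non-terminal node a nonzero quadratic coefficient. Their Theorem 3 requires the nonzero coefficients of degree at most two to dominate an error that includes the terms of higher degree.

They also assume faithfulness. Our lower bound holds with that assumption, and our algorithm does not need it.

### 3.1 Problem Description

**Problem 1.** Given $n,k,\epsilon$ and the black-box, output $G$ with probability at least $2/3$, using a number of samples polynomial in $n$ and $1/\epsilon$. How many queries are needed?

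### 3.2 Theoretical Result

**Theorem 1 (Lower bound).** For every $\kappa\ge1$ there is $c=c(r,\kappa)>0$ with the following property. Let $4r^2\le k<n$ and $M\ge1$, and let $\epsilon$ be sufficiently small in terms of these parameters. Suppose that an algorithm makes at most $q$ queries and draws at most $M\epsilon^{-\kappa}$ samples. If it recovers every faithful network satisfying Assumptions 2 and 3 with probability at least $2/3$, then

$$q\ge c\,q^*(n,k).$$

The bound $q\ge cnk$ holds even if all Markov blankets are given.

**Theorem 2 (Matching upper bound).** Let $2\le k<n$. Under Assumptions 1–3, a randomized algorithm recovers $G$ with probability at least $2/3$ using $O(q^*(n,k))$ queries. It draws $O(\epsilon^{-2}\log n)$ samples per query and runs in time polynomial in $n$ and $1/\epsilon$.

The hard networks have linear tables. Choose $\beta\in(0,1/2)$ with $\tanh^{(r)}(\operatorname{artanh}\beta)\ne0$, which is possible because $\tanh$ is not a polynomial on any interval. For edge weights $u$, define $P_u$ by

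$$\mu_v=\beta+\sum_{a\in\pi(v)}u_{av}x_a.$$

For a query $Q=(v,A,x_A)$, the probability $P_u(X_v=1\mid X_A=x_A)$ is analytic at $u=0$. Let $T_Q(u)$ be its Taylor polynomial of degree $D=\lceil\kappa(r+1)\rceil$. With small weights, the algorithm has too few samples to distinguish this polynomial from the true answer.

**The sparse family.** Put $d=\lfloor\sqrt k\rfloor$ and $h=\lfloor n/(2d)\rfloor$. Take $d$ groups of roots and $d$ groups of children, each of size $h$. Join every root group to every child group by an arbitrary perfect matching. The remaining nodes are isolated. Each blanket has at most $d+d(d-1)\le k$ nodes.

**The dense family.** Put $s=\lfloor(k+1)/2\rfloor-r$. Take $\lfloor n/(k+1)\rfloor$ components, each with $s$ roots, $s+r$ middle nodes and $r$ sinks. The remaining nodes are isolated. Within a component:

- every root and middle node points to every sink;
- every root points to the first $r$ middle nodes;
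- each of the other $s^2$ edges from roots to middle nodes is *optional*.

The blankets have at most $k$ nodes and do not depend on which optional edges are present.

**Lemma 1.** Let $G$ belong to either family, with all weights in $[w^{1+1/(2r)},2w]$. For sufficiently small $w>0$, the network satisfies Assumptions 2 and 3 with $\epsilon=w^{r+1}$. It is faithful for almost every such weight vector.

**Lemma 2.** Fix a query $Q$. As $G$ ranges over the sparse family, there are at most $k^{c_D}$ distinct polynomials $w\mapsto T_Q(w,\dots,w)$, where $c_D$ depends only on $D$.

Counting answers would give only $\Omega(nk/\log k)$ for the dense family. The next lemma removes this loss.

**Lemma 3.** Let $F:\mathbb R^E\to\mathbb R^q$ be a polynomial map of degree at most $D$. Let the positive numbers $(\alpha_e)_{e\in E}$ be linearly independent over $\mathbb Q$. Put $u_e=w^{\alpha_e}y_e$, where the $y_e$ are independent and uniform on $[1,2]$. For all but at most $qD$ indices $e$, setting $u_e$ to zero changes the law of $F(u)$ by $o(1)$ in total variation as $w\to0$.

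(Proofs are in Appendix A.)

### 3.3 Algorithm

We keep the peeling scheme of Barik and Honorio and replace both of its subroutines. Put $a_r=r!/r^r$. Every function value is estimated to within $\tau=a_r\epsilon/100$.

**Recognizing terminal nodes.** We use a finite difference test, in the spirit of Alon et al. (2005). Let $f=f_{v,l}$. Choose a uniform point $x$ and independent uniform colors $c(j)\in\{1,\dots,r\}$, and estimate

$$\Delta=2^{-r}\sum_{z\in\{-1,1\}^r}z_1\cdots z_r\,f\big((z_{c(j)}x_j)_j\big).$$

Repeat up to $O(\log n)$ times. Declare $v$ non-terminal as soon as an estimate exceeds $\tau$ in absolute value. If none does, declare it terminal.

**Finding parents.** Call a polynomial *regular* if it has degree less than $r$, has at most $k$ relevant variables, and each of these occurs in a monomial whose coefficient has magnitude at least $\epsilon$. The function of a terminal node is regular, and its relevant variables are the parents. The following routines act on such a polynomial and a set $U$ of variables.

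- **Probe$(U)$.** Evaluate at a uniform point, resample the coordinates in $U$, and evaluate again. The probe is *positive* if the estimates differ by at least $\epsilon/3$.
- **Empty$(U)$.** Return true if none of $O(\log n)$ probes is positive.
- **Bisect.** Given the two points of a positive probe, evaluate a hybrid that splits their differing coordinates in half. Keep the half with the larger observed gap. Repeat until one coordinate remains, and return it. It is *certified* if the final observed gap exceeds $2\tau$.
- **Thin$(U)$.** Choose $i$ uniformly from $\{0,\dots,\lceil\log k\rceil\}$ and retain each element independently with probability $2^{-i}$. This follows the isolation idea of Valiant and Vazirani (1986).
- **Draw$(U)$.** Set $U'=\mathrm{Thin}(U)$, and restart if Empty$(U')$. Otherwise probe $U'$ until positive and bisect to obtain $j$. Return $j$ if Empty$(U'\setminus j)$, and restart otherwise.
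- **Bulk$(U)$.** Find all relevant variables in $U$ by the procedure in Appendix A.7.

The algorithm maintains a graph $K$ joining nodes already found to have a common child. Let $K[j]$ consist of $j$ and its neighbors. By Assumption 2, $|K[j]|\le k+1$.

> **Algorithm 1: learnGraph$(V)$**
>
> 1. Set $S=W=V$, and let $K$ have no edges.
> 2. Test the nodes of $W$, conditioning on the rest of $S$. Let $T$ be the set declared terminal. Abort if $T$ is empty.
> 3. For each $v\in T$ in turn, compute $\hat\pi(v)=\mathrm{findParents}(v,S,K)$ and join all pairs of $\hat\pi(v)$ in $K$.
> 4. Set $S\leftarrow S\setminus T$ and $W\leftarrow\bigcup_{v\in T}\hat\pi(v)$. If $S\ne\emptyset$, return to step 2. Otherwise output $\hat\pi$.

> **Algorithm 2: findParents$(v,S,K)$**
>
> Set $U=S\setminus v$, $F=\emptyset$ and $\theta=1-p^2$. For $t=0,1,2,\dots$:
>
> 1. If Empty$(U)$, return $F$.
> 2. Obtain $j,j'$ from two independent calls to Draw$(U)$.
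> 3. If $j'\notin K[j]$, return $F\cup\mathrm{Bulk}(U)$.
> 4. Split $K[j]\cap U$ into as few groups of size at most $\lceil\theta^{-t/2}\rceil$ as possible. Probe each group, then each member of each positive group. Move the members with positive probes from $U$ to $F$.

Step 4 is two-stage group testing (Dorfman, 1943). Step 3 decides when a search of all of $U$ is worth its cost.

## 4 Analysis in Finite Sample Regime

We first analyze an *ideal run*. It follows the real algorithm with three corrections. Inaccurate estimates are clipped to their prescribed tolerance, wrong terminal verdicts are corrected, and wrong answers of Empty on regular polynomials are corrected. The costs below refer to this run. Put

$$\Lambda=\sqrt k+\frac{\log n}{\log k},\qquad\text{so that}\qquad q^*=n\sqrt k\,\Lambda.$$

**Lemma 4.**

- (i) A trial of the terminal test never rejects a terminal node. It rejects a non-terminal node with probability $\Omega(1)$.
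- (ii) On a regular polynomial, Probe$(U)$ is never positive if $U$ has no relevant variable. Otherwise, with probability at least $p$, its true gap is at least $\epsilon/2$ and it is positive.
- (iii) If $U$ has a relevant variable, Draw$(U)$ returns a uniformly random one using $O(\log k\log n)$ expected queries.

Bulk reads one bit of the names of many parents at once. It relies on the following version of the Erdős–Rényi coin weighing argument for polynomials.

**Lemma 5.** Let $g$ be regular, and let $J$ be a set of at most $b$ relevant variables, where $b\ge2$. Draw independent pairs $(y,y')$, with $y$ uniform and $y'$ obtained by resampling $J$. For $\xi\in\{0,1\}^J$, let $y^\xi$ agree with $y'$ where $\xi_j=1$ and with $y$ elsewhere. A pair *separates* $\xi$ from $\xi'$ if $|g(y^\xi)-g(y^{\xi'})|\ge\epsilon/2$.

In expectation, $O(b/\log b)$ pairs separate a fixed $\xi$ from all other vectors, and $O(b)$ pairs separate every two vectors.

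**Lemma 6.** If $U$ contains $d$ relevant variables, Bulk$(U)$ finds them with $O((d+\sqrt k)\Lambda)$ expected queries.

**Lemma 7.** Let $\sigma_v^2$ be the number of ordered pairs of distinct parents of $v$ that are not adjacent in $K$ when $v$ is processed. Algorithm 2 returns $\pi(v)$ with $O((\sigma_v+\sqrt k)\Lambda)$ expected queries.

**Number of Queries.** A node can become terminal only after losing a child, so the ideal run follows the peeling sequence and outputs $G$. Since $G$ has at most $nk/2$ edges, there are at most $n+nk/2$ terminal tests. Exactly $n$ are on terminal nodes. By Lemma 4, their total expected cost is $O(nk+n\log n)=O(q^*)$.

A pair counted by $\sigma_v^2$ is then added to $K$ and is never counted again. As $K$ has maximum degree at most $k$,

$$\sum_v\sigma_v^2\le nk,\qquad\text{and hence}\qquad\sum_v\sigma_v\le n\sqrt k.$$

By Lemma 7, the expected total is $O(q^*)$.

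**Sample and Time Complexity.** Stop the real algorithm after $q$ queries, where $q=O(q^*)=O(n^2)$ is ten times this bound on the expectation. The ideal run exceeds the limit with probability at most $1/10$.

By Hoeffding's inequality, $O(\epsilon^{-2}\log n)$ samples per query make each estimate fail with probability at most $1/(100q)$. By Lemma 4, $O(\log n)$ repetitions give the same bound for each terminal test and each call to Empty on a regular polynomial. The two runs therefore differ before the limit with probability at most $3/100$.

The only exhaustive computation is in Bulk, and it ranges over at most $\max\{4,n\}$ vectors. The running time is thus polynomial. This proves Theorem 2. ∎

**Concluding Remarks.** Theorems 1 and 2 settle Problem 1 up to constants depending on the rank and the exponent of $1/\epsilon$ in the sample bound. The lower bound uses small margins, so it leaves open a finer trade-off when $\epsilon$ is large. It also leaves open whether exact real answers can reduce the number of queries.

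## Appendix A: Detailed Proofs of Theorems and Lemmas

In A.1–A.4, limits as $w\to0$ are taken with all other parameters fixed. Constants multiplying powers of $w$ may depend on those parameters.

### A.1 Proof of Lemma 1

Assumptions 2 and 3(a) are immediate for small $w$.

**Assumption 3(b).** In both families, a non-terminal node $v$ of $G[V_l]$ has a set $B$ of $r$ children that are terminal in $G[V_l]$. For each child $c\in V_l$ of $v$, put $\nu_c=\mu_c-u_{vc}x_v$. Bayes' rule gives

$$f_{v,l}=\tanh\Big(\operatorname{artanh}\mu_v+\sum_c h_c\Big),\qquad h_c=\operatorname{artanh}\frac{u_{vc}x_c}{1+x_c\nu_c}.$$

For $c\in B$, the variable $x_c$ occurs only in $h_c$. Changing it from $-1$ to $1$ increases $h_c$ by $(2+o(1))u_{vc}/(1-\beta^2)$. Applying the mean value theorem to the mixed difference in these $r$ variables, and averaging over the others, yields

$$\hat f_{v,l}(B)=\big(\tanh^{(r)}(\operatorname{artanh}\beta)+o(1)\big)\prod_{c\in B}\frac{u_{vc}}{1-\beta^2}.$$

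Thus $\|f_{v,l}^{=r}\|_2=\Omega(w^{r+1/2})$.

Next expand $f_{v,l}$ in the weights. To compute the coefficient of a monomial, we may set all weights outside it to zero. Since $h_c=0$ when $u_{vc}=0$, the resulting function involves at most one variable per remaining edge. That variable is $x_c$ for an edge $v\to c$, and $x_a$ for an edge leaving $a\ne v$.

Taylor terms of degree at most $r$ therefore have Fourier degree at most $r$. Hence $\|f_{v,l}^{>r}\|_2=O(w^{r+1})$, which proves 3(b).

**Faithfulness.** Suppose that $a$ and $b$ are d-connected given $A$. We claim that some active path has all its colliders in $A$. This is automatic in the sparse family. It is also automatic in a dense component with no sink in $A$. If $A$ contains a sink $t$ of the component, there are three cases:

- If neither endpoint is a sink, use $a\to t\leftarrow b$.
- If exactly one is a sink, use the edge between them.
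- If both are sinks, the neighbor $z$ of $a$ on an active path is a non-collider, so $z\notin A$. Use $a\leftarrow z\to b$.

Give this path small nonzero weights, and set all other weights to zero. The $2\times2$ table $P(X_a=\cdot,X_b=\cdot,X_A=\mathbf 1)$ is then a product of positive diagonal matrices and matrices of two kinds:

- An edge between non-colliders contributes $(1+x'(\beta+ux))_{x,x'}$, with determinant $\pm4u$.
- A collider contributes $(1+\beta+ux+u'x')_{x,x'}$, with determinant $\pm4uu'$.

The table is nonsingular, so its determinant is a nonzero polynomial in the weights of $G$. Outside the zero sets of these finitely many polynomials, every d-connected pair is conditionally dependent. This implies faithfulness. ∎

### A.2 Proof of Lemma 2

We use the standard reduction of Taylor coefficients to counts of connected subgraphs; compare Patel and Regts (2017).

A nonconstant monomial of $T_Q$ corresponds to a multiset of at most $D$ edges. Its coefficient can be computed in the network with only those edges. Distinct components of that network are independent. The coefficient therefore vanishes unless the edges form a connected graph containing the target $v$.

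In the connected case, the coefficient depends only on the isomorphism type of the directed multigraph, with $v$ marked and each other node labelled $1$, $-1$ or "free" according to $Q$. The number of types depends only on $D$. Each type occurs at most $(Dk)^D$ times, since an occurrence can be grown from $v$ one edge at a time.

Thus $T_Q(w,\dots,w)$ is determined by a bounded number of integers in $[0,(Dk)^D]$. ∎

### A.3 Proof of Lemma 3

Let $\rho\le q$ be the largest size of a minor of the Jacobian of $F$ that is not identically zero. If $\rho=0$, then $F$ is constant. Otherwise, for sets $I$ of $\rho$ rows and $J$ of $\rho$ columns, define

$$m_{I,J}(u)=\det\Big(\frac{\partial F_I}{\partial u_J}\Big)\prod_{j\in J}u_j.$$

These polynomials have degree at most $\rho D$.

Give the monomial $u^\gamma$ the *order* $\sum_e\alpha_e\gamma_e$. Distinct monomials have distinct orders. Among the monomials occurring in any of these polynomials, let $u^\gamma$ have the least order $\omega$, and fix $I,J$ for which it occurs. Its support $E^*$ contains $J$ and has at most $qD$ elements. We prove the claim for each $e\notin E^*$.

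Put $\tilde F(y)=F((w^{\alpha_j}y_j)_j)$ and

$$\delta_{J'}(y)=\det\Big(\frac{\partial\tilde F_I}{\partial y_{J'}}\Big)=\frac{m_{I,J'}((w^{\alpha_j}y_j)_j)}{\prod_{j\in J'}y_j}.$$

These are polynomials in $y$. Coefficientwise, $w^{-\omega}\delta_J$ tends to a nonzero multiple of a monomial not involving $y_e$. If $e\in J'$, every monomial of $m_{I,J'}$ contains $u_e$ and so has order greater than $\omega$. In that case $w^{-\omega}\delta_{J'}\to0$.

Consider the box with $y_e\in[-1,3]$ and all other coordinates in $[1/2,3]$. For small $w$, the function $w^{-\omega}\delta_J$ is bounded away from zero on this box. By Cramer's rule, with suitable signs, the vector field

$$Z=\frac{\partial}{\partial y_e}+\sum_{j\in J}z_j\frac{\partial}{\partial y_j},\qquad z_j=\pm\frac{\delta_{(J\setminus j)\cup e}}{\delta_J},$$

annihilates $\tilde F_I$. The rows $I$ span the row space of the Jacobian throughout the box, so $Z$ annihilates all of $\tilde F$. Moreover, each $z_j$ and its first derivatives tend uniformly to zero.

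Condition on $y_e=t\in[1,2]$, and write $y'$ for the other coordinates. Following $-Z$ for time $t$ stays in the box when $w$ is small. It sends $(y',t)$ to a point $(\Phi_t(y'),0)$ with

$$\tilde F(y',t)=\tilde F(\Phi_t(y'),0).$$

The map $\Phi_t$ is injective. By Grönwall's inequality it tends to the identity in $C^1$, uniformly in $t$. Thus $\Phi_t(y')$ has density $1+o(1)$ on its image, and this image lies within distance $o(1)$ of $[1,2]^{E\setminus e}$.

The laws of $\Phi_t(y')$ and $y'$ are therefore at total variation distance $o(1)$. Apply $\tilde F(\cdot,0)$ to both and average over $t$. ∎

### A.4 Proof of Theorem 1

Since $q^*=O(n^2)$, we may assume $q\le n^2$. Pad the algorithm to make exactly $q$ queries, and put $w=\epsilon^{1/(r+1)}$. All error terms below are uniform over algorithms.

Replacing a true conditional probability by $T_Q(u)$ changes the law of one sample by $O(w^{D+1})$. It changes the law of the whole run by at most

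$$Mw^{-\kappa(r+1)}\,O(w^{D+1})=o(1).$$

By simulating the samples, we obtain an algorithm that receives the numbers $T_Q(u)$ and succeeds with probability at least $2/3-o(1)$.

**Case 1. The sparse family.** For each graph, Lemma 1 provides faithful weights in $[w,w+w^{D+1}]$. The same coupling lets us replace each answer by $T_Q(w,\dots,w)$.

Fix the algorithm's random choices. By Lemma 2, it has at most $k^{c_Dq}$ possible outputs over the family. There are $(h!)^{d^2}$ graphs, so averaging over a uniform graph gives, for small $w$,

$$k^{c_Dq}\ge\tfrac12(h!)^{d^2}.$$

We have $h\ge n/(4d)$ and $h\ge\lfloor\sqrt n/2\rfloor\ge2$. Hence $d^2\log(h!)=\Omega(n\sqrt k\log n)$, and $q=\Omega(n\sqrt k\log n/\log k)$.

**Case 2. The dense family.** There are $m=s^2\lfloor n/(k+1)\rfloor$ optional edges, and $m\ge\max\{16,nk/64\}$. Choose rationally independent exponents $\alpha_e\in[1,1+1/(2r)]$ for all fixed and optional edges.

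For a set $Y$ of optional edges, let $G_Y$ be the corresponding graph. Give its edges the random weights of Lemma 3, and give absent edges weight zero. Write $u_Y$ for this vector and $\Pr_Y$ for the law of the run. By Lemma 1,

$$\Pr\nolimits_Y(\text{output }G_Y)\ge2/3-o(1).$$

There are finitely many sequences $\mathbf Q$ of $q$ queries. Let $T_{\mathbf Q}$ be the vector of their Taylor polynomials. Let $\psi_{\mathbf Q,Y}(t)\in[0,1]$ be the probability that the algorithm asks $\mathbf Q$ and outputs $G_Y$ when fed the successive answers $t_1,\dots,t_q$. Then

$$\Pr\nolimits_{Y'}(\text{output }G_Y)=\sum_{\mathbf Q}\mathbb E\,\psi_{\mathbf Q,Y}\big(T_{\mathbf Q}(u_{Y'})\big).$$

Fix $\mathbf Q$ and $Y$. By Lemma 3, for all but at most $qD$ edges $e\in Y$, the expectation changes by $o(1)$ when $Y'=Y$ is replaced by $Y\setminus e$. Summing over these edges and then over $\mathbf Q$ gives

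$$\sum_{e\in Y}\Pr\nolimits_{Y\setminus e}(\text{output }G_Y)\ge\tfrac23(|Y|-qD)-o(1).$$

Now average over all $2^m$ sets $Y$. On the left, the terms with a given true graph are probabilities of distinct wrong outputs. The average is therefore at most $1/3+o(1)$. Consequently

$$\tfrac13+o(1)\ge\tfrac23\Big(\frac m2-qD\Big),$$

so $q\ge(m-1)/(2D)-o(1)=\Omega(nk)$. The blankets are the same throughout this family, so giving them to the algorithm changes nothing.

Taking the larger of the two bounds proves the theorem. ∎

### A.5 Proof of Lemma 4

**(i)** The quantity $\Delta$ is the sum of those Fourier terms of $f(x)$ that contain every color an odd number of times. It vanishes if $f$ has degree less than $r$.

For a non-terminal node, put $g=f^{=r}$. A set of size $r$ receives all colors with probability $a_r$. By orthogonality and Assumption 3(b),

$$\mathbb E[\Delta g(x)]=a_r\|g\|_2^2,\qquad\mathbb E\Delta^2\le2\|g\|_2^2.$$

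Let $\mathcal E$ be the event $|\Delta|>a_r\|g\|_2/2$. Hölder's inequality and Fact 1 give

$$a_r\|g\|_2^2\le\tfrac12a_r\|g\|_2^2+\sqrt2\,3^{r/2}\|g\|_2^2\Pr(\mathcal E)^{1/4}.$$

Hence $\Pr(\mathcal E)\ge a_r^4/(64\cdot9^r)$. On this event $|\Delta|>2\tau$, so the trial rejects.

**(ii)** If $U$ has no relevant variable, the observed gap is at most $2\tau$. Otherwise the true difference is a polynomial of degree less than $r$ in independent signs. Its second moment is $2\sum_{B\cap U\ne\emptyset}\hat f(B)^2\ge2\epsilon^2$. Apply Fact 1.

**(iii)** Suppose that the probed set has exactly one relevant variable. A positive pair then has true gap at least $\epsilon/3-2\tau>4\tau$. At each bisection, one half keeps this gap and the other has gap zero. So Bisect returns and certifies that variable.

It follows that a trial of Draw is accepted exactly when $U'$ contains one relevant variable. By symmetry, the output is uniform.

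If $U$ has $d\le k$ relevant variables, the choice $i=\lceil\log d\rceil$ isolates one with probability $d2^{-i}(1-2^{-i})^{d-1}\ge1/(2e)$. There are thus $O(\log k)$ trials in expectation, each of expected cost $O(\log n)$. ∎

### A.6 Proof of Lemma 5

Fix $\xi\ne\xi'$. Let $I$ be the set where they differ, and put $s=|I|$. The point $z=y^\xi$ is uniform, and $z'=y^{\xi'}$ is obtained by resampling $I$. By Lemma 4(ii), a pair separates them with probability at least $p$. After $m$ pairs, some two vectors remain unseparated with probability at most $4^b(1-p)^m$. This proves the $O(b)$ bound.

Call $j$ *sensitive* at $z$ if flipping it changes $g$ by at least $\epsilon$. For $j\in J$, this change has $L^2$ norm at least $2\epsilon$. By Fact 1, $j$ is sensitive with probability at least $p$. Call $z$ *$I$-rich* if at least $ps/4$ coordinates of $I$ are sensitive.

Condition on $z'$. Then $z$ is uniform on an $s$-dimensional subcube. In this subcube, the set $\{z:|g(z)-g(z')|<\epsilon/2\}$ is an intersection of two polynomial threshold sets. Every sensitive flip from a point of this set leaves it. Fact 2 and Markov's inequality give a constant $c_1$ such that

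$$\Pr(z\text{ is $I$-rich and the pair does not separate }\xi,\xi')\le c_1s^{-1/3}.\tag{1}$$

Fix $\xi$ and take $m=\lceil48b/(p\log b)\rceil$ pairs. Let $\mathcal E$ be the event that each $j\in J$ is sensitive at $pm/2$ or more of the points $y^\xi$. A Chernoff bound gives $\Pr(\mathcal E^c)\le be^{-pm/8}$. On $\mathcal E$, averaging shows that for every nonempty $I\subseteq J$, at least $pm/4$ of these points are $I$-rich.

Use (1) for alternatives with $s\ge\sqrt b$, and the bound $(1-p)^m$ for the others. For large $b$, the probability that some alternative is unseparated is at most

$$be^{-pm/8}+2^{b+m}\big(c_1b^{-1/6}\big)^{pm/4}+(b+1)^{\sqrt b}(1-p)^m.$$

The middle term is $2^{-b+o(b)}$, and the other two also tend to zero. For large $b$, each batch of $m$ pairs thus succeeds with probability at least $1/2$. For bounded $b$, the $O(b)$ bound suffices. ∎

### A.7 Proof of Lemma 6

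Put $b=\max\{2,\lfloor\min(k^{1/(6r)},\log n)\rfloor\}$. Then

$$b^{3r}=O(\sqrt k),\qquad 2^b\le\max\{4,n\},\qquad\frac{\log n}{\log b}=O(\Lambda).$$

The last bound holds because either $\log b=\Omega(\log k)$ or $\log n\le\sqrt k$. One *attempt* of Bulk has four steps.

**Step 1. Hash.** Choose a uniform map $H:U\to\{1,\dots,4k^2\}$. Define $g$ by substituting $x_j=y_{H(j)}$ for $j\in U$, keeping the variables outside $U$ separate. With probability at least $7/8$, no two relevant variables share a bucket. In that case $g$ is the original polynomial with its relevant variables renamed, so it is regular. We bound the cost of the next steps in this case.

**Step 2. Find the relevant buckets.** A trial thins the buckets not yet found, probes once, bisects if the probe is positive, and keeps the result if it is certified. Certified buckets are relevant. Run batches of $\lceil\log n\rceil$ trials until Empty holds for the remaining buckets.

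A trial costs $O(\log k)$ queries. By the proof of Lemma 4, it succeeds with probability $\Omega(1/\log k)$ while a relevant bucket remains. The expected cost of this step is $O(d\log^2k+\log k\log n)$.

**Step 3. Read the names.** Divide the relevant buckets into $\lceil d/b\rceil$ blocks of size at most $b$. For each block $J$, generate one sequence of pairs as in Lemma 5, extending it when needed.

For each pair, tabulate $\xi\mapsto g(y^\xi)$ to accuracy $\tau$. This is a polynomial of degree less than $r$ on $\{0,1\}^J$. It has at most $(b+1)^{r-1}$ coefficients, and each is a signed sum of at most $2^{r-1}$ values at points of Hamming weight less than $r$. It suffices to estimate those values to within $\tau/(2b+2)^{r-1}$. Averaging $O(b^{2r-2})$ ordinary queries does this with the failure probability of an ordinary estimate. One table therefore costs $O(b^{3r-3})$ queries.

Give each node a binary name of length $\lceil\log n\rceil$, and fix a bit position. For $a\in J$, let $\xi_a$ be that bit of the relevant variable in bucket $a$. Although $\xi$ is unknown, one query evaluates $g(y^\xi)$: for each $j\in U$, set $x_j=y'_{H(j)}$ if that bit of $j$ is 1, and $x_j=y_{H(j)}$ otherwise. Variables outside $U$ take their values from $y$.

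Make this query for successive pairs. Discard the vectors whose table entry differs from the answer by more than $2\tau$, and stop when one remains. The true vector is never discarded, and every vector separated from it is.

By Lemma 5, each bit position costs $O(b/\log b)$ expected queries. All positions together need only $O(b)$ tables in expectation, since they share one sequence of pairs. The expected cost of this step is

$$O\Big(\lceil d/b\rceil\Big(\sqrt k+\frac{b\log n}{\log b}\Big)\Big).$$

**Step 4. Verify.** On the original polynomial, probe each decoded variable until the probe is positive. Return these variables if Empty holds for the rest of $U$. The expected cost is $O(d+\log n)$.

An attempt is abandoned if decoding fails, a name lies outside $U$, or the final check fails. Step 4 ensures that any returned answer is correct, even after a hash collision.

Without a collision, an attempt succeeds and has expected cost at most some $L=O((d+\sqrt k)\Lambda)$. Bulk runs independent attempts with query budgets $1,2,4,\dots$ until one returns. Once the budget reaches $8L$, each attempt succeeds with probability at least $(7/8)^2>3/4$. The expected total cost is therefore $O(L)$. ∎

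### A.8 Proof of Lemma 7

Only parents enter $F$, and the routine returns only after all parents have been found. It remains to bound the cost.

Let $R$ be the set of parents still in $U$ at the start of round $t$, and put $d_t=|R|$. Set $d_t=0$ in all rounds after the routine has returned or called Bulk. Suppose $d_t>0$, and let $a_j=|R\cap K[j]|/d_t$.

Given $j$, step 4 is reached with probability $a_j$. It then finds each member of $R\cap K[j]$ with probability at least $p^2$. Since $a(1-p^2a)$ is increasing on $[0,1]$,

$$\mathbb E[d_{t+1}\mid\text{past}]\le d_t\,\mathbb E_j\big[a_j(1-p^2a_j)\big]\le\theta d_t.\tag{2}$$

Thus $\mathbb E d_t\le k\theta^t$, and the expected number of rounds is $O(\log k)$. Steps 1 and 2 cost $O(\log^2k\log n)=O(\sqrt k\,\Lambda)$ queries in expectation.

In round $t$, step 4 makes at most $(k+1)\theta^{t/2}+1$ group probes. At most $d_t$ groups are positive, so it makes at most $2\theta^{-t/2}d_t$ individual probes. Summing expectations over the executed rounds gives $O(k)=O(\sqrt k\,\Lambda)$.

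Finally, let $d^*$ be the number of parents passed to Bulk, with $d^*=0$ if it is not called. Write $\sigma=\sigma_v$. If $\sigma=0$, Bulk is never called. Otherwise define the increasing concave function

$$\Psi(d)=\frac{\sigma d}{\sigma+d}\le\sigma.$$

The nodes $j,j'$ are independent and uniform in $R$. The conditional probability $\phi_t$ of calling Bulk in round $t$ is therefore at most $\min\{1,\sigma^2/d_t^2\}$, and

$$\phi_td_t\le\min\Big\{d_t,\frac{\sigma^2}{d_t}\Big\}\le\frac{4\sigma^2d_t}{(\sigma+d_t)^2}=4d_t\Psi'(d_t).$$

By concavity and (2),

$$\Psi(d_t)-\mathbb E[\Psi(d_{t+1})\mid\text{past}]\ge p^2d_t\Psi'(d_t)\ge\frac{p^2}{4}\phi_td_t.$$

Taking expectations and summing over $t$ gives $\mathbb E d^*\le4\sigma/p^2$. By Lemma 6, Bulk contributes $O((\sigma+\sqrt k)\Lambda)$ expected queries. ∎
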